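# The Minimax Regret of Each Visibility Sequence in Sleeping Bandits with Filtered Availability

Claude

*Autonomous unpublished manuscript*

***Abstract*—In sleeping-bandit models of satellite selection, orbital motion determines which arms are visible, and a filter decides which of them are offered to the learner. The best known worst-case regret bound is $O(\sqrt{NT\ln T})$ for $N$ arms and $T$ rounds. We determine the minimax regret, up to absolute constants, for every visibility sequence with at least two arms per round. Under oblivious filtering, it is the value $\Phi$ of an assignment problem. Under adaptive filtering, it is an explicit quantity $\Gamma$ that also accounts for the sizes and overlaps of the visible sets. Each rate is attained by a Gaussian perturbation rule that has no parameters and knows neither the sequence nor the horizon. Neither rate exceeds $O(\sqrt{NT\ln T})$, and both can be smaller than $\sqrt{NT}$ by a polynomial factor. For a sequence that is unfiltered and announced in advance, we show that $\Phi$ is still optimal up to the logarithm of the largest set size.**

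## I. Introduction

The cost of learning depends on which choices occur together and how long they last. An option that appears once can cause at most one mistake, while an option that is always present can mislead a learner for a long time. A guarantee that only counts the options treats these two cases alike.

This distinction matters in *low Earth orbit (LEO)* networks. Zhang et al. [1] model the orbits seen by a Starlink terminal as sleeping arms. Ephemerides fix the visible orbits, and a filter based on the current obstruction map removes some of them. Their main theorem states an $O(\sqrt{NT\ln T})$ regret bound for an algorithm called SkyBandit, where $N$ counts the orbits that are ever available.

Removing the logarithm would still leave a bound governed by the hardest sequence on $N$ arms. We ask for the optimal regret on the visibility sequence that the terminal actually faces. The paper makes the following contributions:

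- In Sec. III, we define two combinatorial quantities of a sequence of sets, $\Phi$ and $\Gamma$.
- In Sec. IV, we describe a perturbed-score rule with a shared-seed mode and an independent-seed mode. We also show that drawing the seed only once, as in [1], can cause linear regret.
- In Sec. V, we prove that **the minimax regret is $\Theta(\Phi)$ under oblivious filtering and $\Theta(\Gamma)$ under adaptive filtering, on every visibility sequence with at least two arms per round**. The two modes attain these rates on all such sequences simultaneously.
- In Sec. VI, we give examples showing that the numbers of arms and rounds and the largest set size do not capture these rates.

## II. Related Work

We are not aware of an earlier characterization of the minimax regret of stochastic sleeping bandits for individual visibility sequences. We review the closest bounds and then the sources of our algorithms and tools.

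**Sleeping Bandits:** Kleinberg et al. [2] analyze an *upper confidence bound (UCB)* rule for stochastic rewards and adversarial availability. Such rules have worst-case regret $O(\sqrt{NT\ln T})$ [3]. Huang et al. [4] study Gaussian perturbations with shared and independent seeds, scaled by $\sqrt{\ln t}$. For one selection per round, their upper bounds are $O(\sqrt{NT}\ln T)$. Nguyen and Mehta [5] treat adversarial rewards under the different benchmark of per-action regret. Saha and Gaillard [6] give gap-dependent bounds that adapt to the availability sequence under dueling feedback.

**Randomized Exploration:** When all arms are always available and $T\ge N\ge2$, the minimax rate is $\Theta(\sqrt{NT})$ [7], [8], and a clipped form of Thompson sampling attains it [9]. Our independent mode is the Gaussian Thompson sampling of Agrawal and Goyal [10], who prove an $O(\sqrt{NT\ln N})$ bound in that setting. A fresh seed shared by all arms is used in RandUCB [11] and in [4]. The algorithmic ideas are therefore known. Our contribution is the pair of sequence-dependent rates, with matching upper and lower bounds.

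**Proof Techniques:** We use balanced loads as in Fujishige [12], dyadic peeling as in [8], and Gaussian mixing as in [13]. We charge underestimation of the best arm to the selected arm by adapting arguments of [10], [11]. The change of measure in Theorem 4 is standard [7], [14], and Lemma 6 is a balanced version of the logarithmic bound for unique coverage [15].

## III. System Model and Problem Formulation

### A. System Model

Each arm (orbit) $o$ has i.i.d. rewards $X_{o,1},X_{o,2},\ldots\in[0,1]$ with unknown mean $r(o)$, independently of the other arms. The $s$-th selection of $o$ reveals $X_{o,s}$.

A *visibility sequence* $\mathbf S=(\mathcal S_1,\ldots,\mathcal S_T)$ is a deterministic sequence of finite nonempty sets of arms. In round $t$, a filter offers a nonempty set $\mathcal O_t\subseteq\mathcal S_t$, and the learner selects $o_t\in\mathcal O_t$. Write $\mathbf O=(\mathcal O_1,\ldots,\mathcal O_T)$. We consider two kinds of filter:

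- **Oblivious Filtering:** The sequence $\mathbf O$ is fixed in advance and revealed one set at a time.
- **Adaptive Filtering:** The set $\mathcal O_t$ is a possibly randomized function of the earlier sets, selections and rewards. The obstruction-map filter of [1] is of this kind.

### B. Problem Formulation

Let $o_t^\star$ be a best arm in $\mathcal O_t$, with ties broken in a fixed order. The regret is

$$R(T):=\mathbf E\sum_{t=1}^T\Delta_t,\qquad \Delta_t:=r(o_t^\star)-r(o_t).$$

Let $R^{\rm obl}(\mathbf S)$ be the infimum over algorithms of the supremum of $R(T)$ over reward distributions and oblivious filters. Define $R^{\rm ad}(\mathbf S)$ likewise for adaptive filters. The algorithms in these infima may be designed for $\mathbf S$.

Our first quantity assigns one visible arm to each round:

$$\Phi(\mathbf S):=\max_{a_t\in\mathcal S_t}\ \sum_{t=1}^T\frac1{\sqrt{1+|\{s<t:a_s=a_t\}|}}.\tag{1}$$

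The second assigns a nonempty subset to each round:

$$\Gamma(\mathbf S):=\max_{\emptyset\ne B_t\subseteq\mathcal S_t}\ \sum_{t=1}^T\sqrt{\frac{h_t}{h_t+\ell_t}},\qquad h_t:=1+\ln|B_t|,\quad \ell_t:=\sum_{s<t}\frac{|B_s\cap B_t|}{|B_s||B_t|}.\tag{2}$$

For any sequence $(B_t)$, we write

$$b_t:=|B_t|,\qquad u_t(o):=\mathbf 1[o\in B_t]/b_t,\qquad L_o(t):=\sum_{s<t}u_s(o),$$

so that $\ell_t=\sum_ou_t(o)L_o(t)$.

Both quantities are at most $T$, and shrinking the sets cannot increase them. If a sequence contains $N$ distinct arms and its sets have size at most $A$, then

$$\Phi\le2\sqrt{NT},\qquad \Phi\le\Gamma\le\sqrt{1+\ln A}\;\Phi.\tag{3}$$

Indeed, an assignment that uses each arm $o$ exactly $m_o$ times has value between $\sum_o\sqrt{m_o}$ and $2\sum_o\sqrt{m_o}$. This gives the first inequality. Taking singletons in (2) gives the second. For the third, draw $a_t\sim u_t$ independently. The count in (1) has mean $\ell_t$, so Jensen's inequality gives $\Phi\ge\sum_t(1+\ell_t)^{-1/2}$.

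## IV. The Perturbed-Score Algorithm

### A. Orbit Selection

Let $k_o(t)$ be one plus the number of selections of $o$ before round $t$. The score of $o$ is

$$\bar r_t(o):=\frac1{k_o(t)}\sum_{s<k_o(t)}X_{o,s}+\frac{w_{t,o}}{\sqrt{k_o(t)}}.\tag{4}$$

**Algorithm 1: Perturbed-Score Selection.** In each round $t$:

1. Observe $\mathcal O_t$.
2. In *shared mode*, draw a fresh $w_t\sim\mathcal N(0,1)$ and set $w_{t,o}=w_t$ for all $o\in\mathcal O_t$. In *independent mode*, draw fresh independent $w_{t,o}\sim\mathcal N(0,1)$.
3. Select $o_t\in\arg\max_{o\in\mathcal O_t}\bar r_t(o)$ and record its reward.

Each round takes $O(|\mathcal O_t|)$ operations.

### B. The Need for Fresh Seeds

SkyBandit, as printed in [1], draws $w\sim\mathcal N(0,1)$ once. It adds $w\sqrt{\alpha\ln t/k_o(t)}$ to the empirical mean, which is initialized to 1. This rule can have linear regret.

Take two arms that are always available, and let $\mathcal E=\{w<-4/\sqrt{\alpha\ln2}\}$. For one of the arms, the probability that $\mathcal E$ holds and that this arm is selected first is at least $\Pr(\mathcal E)/2$. Give this arm constant reward 0 and the other constant reward 1. On $\mathcal E$, if only the inferior arm has been selected before round $t\ge2$, its score leads by at least

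$$|w|\sqrt{\alpha\ln t}\,(1-t^{-1/2})-1>0.$$

Hence $R(T)\ge T\Pr(\mathcal E)/2$. The rate stated in [1] remains a valid baseline because UCB rules attain it. We use no result of [1] below.

## V. Analytical Results

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 1.** *For every visibility sequence $\mathbf S$ with $|\mathcal S_t|\ge2$ for all $t$,*

$$c\,\Phi(\mathbf S)\le R^{\rm obl}(\mathbf S)\le C\,\Phi(\mathbf S),\qquad c\,\Gamma(\mathbf S)\le R^{\rm ad}(\mathbf S)\le C\,\Gamma(\mathbf S).$$

*Algorithm 1 attains the first upper bound in shared mode and the second in independent mode.*

Some condition on set sizes is needed, since a round with one visible arm has no regret. The upper bounds below hold without it. We derive Theorem 1 from Theorems 2–5 at the end of this section.

### A. Regret Analysis

Let $\mathbf E_t$ and $\Pr_t$ condition on the past and on $\mathcal O_t$, before the seeds of round $t$ are drawn. Define

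$$z_o(k):=\frac1{\sqrt k}\Big(r(o)+\sum_{s<k}(r(o)-X_{o,s})\Big),\qquad z_{t,o}:=z_o(k_o(t)),\qquad \sigma_{t,o}:=k_o(t)^{-1/2}.$$

Then (4) becomes

$$\bar r_t(o)=r(o)+\sigma_{t,o}(w_{t,o}-z_{t,o}).\tag{5}$$

Lemma 1 in the Appendix attaches deterministic weights $\eta(o)\in(0,1]$ to the arms of any fixed sequence. We write $\eta_t$ for the largest weight in the $t$-th set. The sum $W:=\sum_t\eta_t$ lies between $\Phi/2$ and $\sqrt2\,\Phi$.

**Theorem 2.** *For every fixed sequence $\mathbf O$, the shared mode satisfies $R(T)\le C\,\Phi(\mathbf O)$.*

*Proof.* We use the weights of $\mathbf O$.

1) **Splitting the Regret:** Let $G_t:=(\bar r_t(o_t)-r(o_t))^+$. Rounds with $\eta_t=1$ contribute at most $W$ in total. Since $\bar r_t(o_t)\ge\bar r_t(o_t^\star)$,

$$R(T)\le W+\sum_{t:\eta_t<1}\Big(\underbrace{\mathbf E[r(o_t^\star)-\bar r_t(o_t^\star)]}_{(a)}+\underbrace{\mathbf EG_t}_{(b)}\Big).$$

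2) **Bounding (a) and (b):** Let $P_t:=\eta_t\,\mathbf E[(G_t/\eta_t)^{7/4}]$. Lemma 2 gives $(a)\le C(\eta_t+P_t)$. The inequality $y\le1+y^{7/4}$ gives $(b)\le\eta_t+P_t$.

3) **Summing over Rounds:** Lemma 3 gives $\sum_{t:\eta_t<1}P_t\le CW$. Hence $R(T)\le CW\le C\Phi(\mathbf O)$. □

**Theorem 3.** *Under every adaptive filter, the independent mode satisfies $R(T)\le C\,\mathbf E\,\Gamma(\mathbf O)$.*

*Proof.* Let $q_t(o):=\Pr_t(o_t=o)$, which is positive on $\mathcal O_t$. Let $w$ denote a standard Gaussian variable.

1) **Splitting the Regret:** By (5) and $\Delta_t\le1$,

$$\Delta_t\le\underbrace{(r(o_t^\star)-\bar r_t(o_t))^++\sigma_{t,o_t}|z_{t,o_t}|}_{(a)}+\underbrace{\min\{1,\sigma_{t,o_t}w_{t,o_t}^+\}}_{(b)}.$$

2) **Bounding (a):** Put $o=o_t^\star$ and $z=z_{t,o}$. Let $\mathcal E$ be the event that all other scores are below $r(o)$. This event is conditionally independent of $w_{t,o}$, and

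$$(r(o)-\bar r_t(o_t))^+\le\mathbf 1[\mathcal E]\,\sigma_{t,o}(z-w_{t,o})^+,\qquad q_t(o)\ge{\Pr}_t(\mathcal E)\,{\Pr}_t(w_{t,o}\ge z).$$

For every real $z$,

$$\frac{\mathbf E(z-w)^+}{\Pr(w\ge z)}\le\sqrt{2\pi}\,(|z|+1)e^{(|z|+1)^2/2}\le Ce^{z^2}.$$

The first summand of (a) therefore has conditional mean at most $Cq_t(o)\sigma_{t,o}e^{z^2}$. Using $|y|\le e^{y^2}$ for the second summand, we obtain

$$\mathbf E_t(a)\le C\,\mathbf E_t\big[\sigma_{t,o_t}\exp(z_{t,o_t}^2)\big].$$

By Lemma 4, the expected sum over rounds is at most $C\,\mathbf E\Phi(\mathbf O)$.

3) **Bounding (b):** For any event $\mathcal E'$ of probability $q>0$, Jensen's inequality gives

$$\exp\big(\mathbf E[w^2\mid\mathcal E']/4\big)\le\mathbf Ee^{w^2/4}/q=\sqrt2/q.$$

Thus $\mathbf E[w^+\mid\mathcal E']\le2\sqrt{\ln(e/q)}$. Applying this to each event $\{o_t=o\}$ gives $\mathbf E_t(b)\le2\,\mathbf E_tY_t$, where

$$Y_t:=\min\Big\{1,\ \sigma_{t,o_t}\sqrt{\ln(e/q_t(o_t))}\Big\}.\tag{6}$$

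Lemma 5 gives $\mathbf E\sum_tY_t\le C\,\mathbf E\Gamma(\mathbf O)$. The theorem follows since $\Phi\le\Gamma$. □

### B. Lower Bounds

For $y\in(0,1]$, let $\lfloor y\rfloor_2$ be the largest of $1,\frac12,\frac14,\ldots$ that does not exceed $y$. Both proofs below bound the regret averaged over a prior on Bernoulli rewards. The same bound then holds for some instance in the support of the prior.

**Theorem 4.** *Let $\mathbf O$ be a fixed sequence with $2\le|\mathcal O_t|\le A$ for all $t$. Every algorithm, even one that knows $\mathbf O$, has $R(T)\ge c\,\Phi(\mathbf O)/\ln A$ on some instance.*

*Proof.* We use the weights $\eta(o)$ and loads $d(o)$ that Lemma 1 gives for $\mathbf O$. Define

$$\delta(o):=\lfloor\eta(o)\rfloor_2,\quad\delta_t:=\lfloor\eta_t\rfloor_2,\quad H_t:=\{o\in\mathcal O_t:\delta(o)=\delta_t\},\quad v_o:=d(o)\delta(o).$$

Then $0<v_o\le1/\delta(o)$ and $V:=\sum_ov_o=\sum_t\delta_t\ge W/2$.

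1) **Choosing the Prior:** Let $J:=8\ln(8A)$. Lemma 6 gives numbers $p_o\in(0,1]$ such that, with $\mathcal T:=\{t:\sum_{o\in H_t}p_o<1\}$,

$$\sum_{o:p_o=1}v_o\le\frac V4,\qquad p_o\sum_{t\in\mathcal T:\,o\in H_t}\delta_t\ge\frac{v_o}J\quad\text{whenever }p_o<1.\tag{7}$$

Independently for each arm, let $\xi_o$ equal $1,0,-1$ with probabilities $p_o/4$, $1/2$, $1/2-p_o/4$. Set $r(o)=\frac12+\gamma\delta(o)\xi_o$, where $\gamma:=2^{-7}$.

2) **Bounding the Information:** Given the other coordinates of $\xi$, let $\tau_o$ be the total variation distance between the laws of the interaction under $\xi_o=-1$ and $\xi_o=1$. Let $n_o$ be the total number of selections of $o$. The divergence between the two reward laws is at most $16\gamma^2\delta(o)^2$. Fact 2 in the Appendix and $\Pr(\xi_o=-1)\ge1/4$ give

$$(\mathbf E\tau_o)^2\le8\gamma^2\delta(o)^2\,\mathbf E[n_o\mid\xi_o=-1]\le32\gamma^2\delta(o)^2\,\mathbf En_o.$$

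If $\mathbf E\tau_o>1/8$, it follows that $v_o\le1/\delta(o)\le\delta(o)\mathbf En_o/8$. Since $\sum_o\delta(o)n_o\le V$, the values $v_o$ of these arms sum to at most $V/8$. Call $o$ *unresolved* if $p_o<1$ and $\mathbf E\tau_o\le1/8$. By (7), the values $v_o$ of the unresolved arms sum to at least $V/2$.

3) **Bounding the Regret:** Fix $t\in\mathcal T$ and $o\in H_t$. Let $\mathcal E_{t,o}$ be the event that no other arm of $H_t$ has $\xi=1$ and some other arm of $\mathcal O_t$ has $\xi=0$. This event does not depend on $\xi_o$, and its probability is at least $1/2-1/4=1/4$.

On $\mathcal E_{t,o}$, the best mean among the other available arms lies in $[\frac12,\frac12+\gamma\delta_t/2]$. Missing $o$ when $\xi_o=1$, or selecting it when $\xi_o=-1$, then costs at least $\gamma\delta_t/2$. In a given round, each of these two errors can occur together with $\mathcal E_{t,o}$ for at most one $o$. Hence

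$$\Delta_t\ge\frac{\gamma\delta_t}4\sum_{o\in H_t}\mathbf 1[\mathcal E_{t,o}]\big(\mathbf 1[\xi_o=1,o_t\ne o]+\mathbf 1[\xi_o=-1,o_t=o]\big).$$

Both values of $\xi_o$ have probability at least $p_o/4$. Conditioning on the other coordinates gives

$$\mathbf E\Delta_t\ge\frac{\gamma\delta_t}{16}\sum_{o\in H_t}p_o\,\mathbf E\big[\mathbf 1[\mathcal E_{t,o}](1-\tau_o)\big].$$

The last expectation is nonnegative, and it is at least $1/8$ for unresolved arms. Summing over $t\in\mathcal T$ and using (7), the average regret is at least $\gamma V/(256J)$. □

**Theorem 5.** *For every visibility sequence, $R^{\rm ad}(\mathbf S)\ge c\,\Gamma(\mathbf S)-C\,\Phi(\mathbf S)$.*

*Proof.* We use the weights of $\mathbf S$ and sets $B_t$ attaining the maximum in (2). Let $K:=1000$ and $\epsilon_t:=\lfloor\sqrt{h_t/(h_t+\ell_t)}\rfloor_2$. Then

$$\sum_t\epsilon_t\ge\Gamma(\mathbf S)/2,\qquad\epsilon_t^2(1+\ell_t)\le h_t.\tag{8}$$

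1) **Selecting Rounds:** Call $o\in B_t$ *flexible* in round $t$ if $\eta(o)\ge\epsilon_tb_t^{-1/8}$. Call round $t$ *useful* if $\epsilon_t\ge K\eta_t$ and at least half of $B_t$ is flexible. A useful round has $b_t\ge K^8$. Lemma 7 gives

$$U:=\sum_{t\text{ useful}}\epsilon_t\ge\Gamma(\mathbf S)/2-(K+192)W.\tag{9}$$

2) **Choosing the Prior:** Let $r(o)=\frac12+\theta_o/K$, with the $\theta_o$ independent. For each $\epsilon\in\{1,\frac12,\frac14,\ldots\}$ with $\epsilon\ge\eta(o)$, set

$$\Pr(\theta_o=\epsilon)=K^{-1}(\eta(o)/\epsilon)^2.$$

Put the remaining mass on 0. Summing geometric series gives

$$\Pr(\theta_o\ne0)\le2/K,\qquad\mathbf E\theta_o\le2\eta(o)/K.\tag{10}$$

Let $\pi_{t,o}$ be the prior of $\theta_o$ reweighted by the likelihood of the rewards of $o$ observed before round $t$. Let $\Lambda_{t,o}$ be the likelihood ratio of those rewards for $\theta_o=\epsilon_t$ against $\theta_o=0$.

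3) **Defining the Filter:** The filter declares some rounds *open*. Let $M_o(t)$ count the open rounds $s<t$ with $\epsilon_s=\epsilon_t$ and $o_s=o$. Let $Q_o(t):=\sum_{s\le t:\,\epsilon_s=\epsilon_t}u_s(o)$. In a useful round, a flexible arm is *eligible* if it passes four tests:

- (T1) $\pi_{t,o}(0)\ge1/2$;
- (T2) the mean of $\pi_{t,o}$ is at most $\epsilon_t/4$;
- (T3) $\Lambda_{t,o}\ge b_t^{-1/4}$;
- (T4) $M_o(t)+1\le KQ_o(t)$.

A round is open if it is useful and has at least $b_t/4$ eligible arms. In an open round, the filter offers exactly the eligible arms. In any other round, it offers one uniformly random arm of $B_t$.

The filter and the learner depend on $\theta$ only through observed rewards. The posterior of $\theta$ is therefore the product of the $\pi_{t,o}$, and $o_t$ is independent of $\theta$ given the history.

4) **Bounding the Regret:** By Bayes' rule, an eligible arm satisfies

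$$\pi_{t,o}(\epsilon_t)=\pi_{t,o}(0)\,\frac{\Pr(\theta_o=\epsilon_t)}{\Pr(\theta_o=0)}\,\Lambda_{t,o}\ge\frac1{2K\sqrt{b_t}}.$$

In an open round, some offered arm thus has $\theta_o=\epsilon_t$ with posterior probability at least $1-e^{-\sqrt{b_t}/(8K)}\ge1/2$. By (T2), the conditional regret of the round is at least $(\epsilon_t/2-\epsilon_t/4)/K$.

Lemma 8 gives $\mathbf E\sum_{t\text{ open}}\epsilon_t\ge U/2-W$. The average regret is therefore at least $(U/2-W)/(4K)$. The theorem follows from (9) and $W\le\sqrt2\,\Phi(\mathbf S)$. □

*Proof of Theorem 1.* The upper bounds follow from Theorems 2 and 3, because $\Phi(\mathbf O)\le\Phi(\mathbf S)$ and $\Gamma(\mathbf O)\le\Gamma(\mathbf S)$.

For the lower bounds, take a maximizer $(a_t)$ in (1). Let $\mathcal O_t$ consist of $a_t$ and one other visible arm. Then $\Phi(\mathbf O)=\Phi(\mathbf S)$, and Theorem 4 with $A=2$ gives

$$R^{\rm ad}(\mathbf S)\ge R^{\rm obl}(\mathbf S)\ge c\,\Phi(\mathbf S).$$

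Theorem 5 now gives $\Gamma(\mathbf S)\le C(R^{\rm ad}(\mathbf S)+\Phi(\mathbf S))\le C R^{\rm ad}(\mathbf S)$. □

## VI. Evaluation on Explicit Sequences

**Full Visibility:** Suppose that all $N\ge2$ arms are always visible and $T\ge N$. Equal use of the arms in (1), the choice $B_t=\mathcal S_t$ in (2), and (3) give

$$\Phi=\Theta(\sqrt{NT}),\qquad\Gamma=\Theta\big(\min\{T,\sqrt{NT\ln N}\}\big).$$

In particular, the factor $\sqrt{\ln T}$ is unnecessary under either kind of filter, contrary to the optimality remark in [1].

**Brief Passes:** Let two arms be always visible. Let $\lfloor\sqrt T\rfloor$ further arms each be visible once, in distinct rounds. Then $A=3$ and $\Phi\le2\sqrt{2T}+\sqrt T$, so both modes have regret $O(\sqrt T)$. Even a logarithm-free bound of $\sqrt{NT}$ would give only $T^{3/4}$.

**Overlap Structure:** Let $M\ge3$ and $n=M\lceil\ln M\rceil$, and let $T\ge n\ln M$ be a multiple of $n$. We compare two sequences that both have $N=\Theta(n)$, $A=\Theta(M)$ and $\Phi=\Theta(\sqrt{nT})$.

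The first consists of $n/M$ blocks of equal length, each showing $M$ new arms. Applying the full-visibility calculation to each block gives $\Gamma=\Theta(\sqrt{nT\ln M})$.

The second has $M$ permanent arms and $n$ visitors, which appear one at a time for $T/n$ rounds each. In (2), the rounds with $|B_t|=1$ contribute at most $\Phi$, since deleting the other rounds can only reduce $\ell_t$. Among the remaining rounds, removing the visitor keeps at least half of each $B_t$. This reduces $h_t$ by a factor of at most 2 and increases $\ell_t$ by a factor of at most 4. Applying (3) to the permanent arms gives

$$\Gamma\le\Phi+2\sqrt{8MT(1+\ln M)}=O(\sqrt{nT}).$$

Adaptive filtering thus costs a factor $\Theta(\sqrt{\ln M})$ on the first sequence and only a constant factor on the second.

## VII. Conclusion

We have determined the minimax regret of every visibility sequence with at least two arms per round, up to absolute constants, under both oblivious and adaptive filtering. The rules attaining these rates need no advance information about the sequence. The constants in our proofs are large, and we make no claim about empirical performance.

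Theorem 1 takes the worst case over filters. For an announced, unfiltered sequence, Theorems 2 and 4 leave a gap of order $\ln A$. Closing this gap, and attaining both rates of Theorem 1 with a single mode, remain open.

## Appendix

We use two standard facts.

**Fact 1** (Hoeffding [16]). *If $X\in[0,1]$, then $\mathbf Ee^{\lambda(X-\mathbf EX)}\le e^{\lambda^2/8}$ for all real $\lambda$. The centered partial sums $D_j$ of independent variables in $[0,1]$ satisfy $\Pr(\max_{j\le n}|D_j|\ge y)\le2e^{-2y^2/n}$ for $y\ge0$.*

**Fact 2** ([14, Chs. 14–15]). *If two bandit instances differ in one arm, the Kullback–Leibler divergence between their interaction laws equals the divergence between that arm's reward laws times its expected number of selections in the first instance. The squared total variation distance is at most half of this divergence.*

Let $Z_{o,j}:=\max_{2^j\le k<2^{j+1}}|z_o(k)|$ for $j\ge0$. Fact 1 gives $\Pr(Z_{o,j}\ge1+y)\le2e^{-y^2}$. Consequently,

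$$\mathbf E|z_o(k)|^3\le C,\qquad\mathbf E\big[Z_{o,j}\exp(0.9Z_{o,j}^2)\big]\le C.\tag{11}$$

**Lemma 1.** *For any sequence $\mathbf S$, there are distributions $f_t$ on $\mathcal S_t$ whose loads $d(o):=\sum_tf_t(o)$ are positive on $\bigcup_t\mathcal S_t$ and have the following properties. With $\eta(o):=\min\{1,d(o)^{-1/2}\}$, $\eta_t:=\max_{o\in\mathcal S_t}\eta(o)$ and $W:=\sum_t\eta_t$:*

*(i) $f_t(o)>0$ implies $\eta(o)=\eta_t$;*

*(ii) $\sum_{o:\eta(o)<1}1/\eta(o)\le W$;*

*(iii) $\Phi(\mathbf S)/2\le W\le\sqrt2\,\Phi(\mathbf S)$.*

*Proof.* Choose $(f_t)$ to minimize $\sum_od(o)^2$. Each $f_t$ is supported on arms of minimum load in $\mathcal S_t$, since otherwise moving a little mass lowers the objective. This proves (i) and the positivity of the loads. It follows that $W=\sum_od(o)\eta(o)$, which gives (ii).

Consider an assignment that uses each arm $o$ exactly $m_o$ times. Arm $o$ contributes at most $\min\{m_o,2\sqrt{m_o}\}$ to (1). This is at most $m_o\eta(o)$ if $\eta(o)=1$, and at most $m_o\eta(o)+1/\eta(o)$ otherwise. Since $\sum_om_o\eta(o)\le W$, we get $\Phi\le2W$.

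Conversely, draw $a_t\sim f_t$ independently. Given $a_t=o$, the count in (1) has mean at most $d(o)$. Jensen's inequality gives $\Phi\ge\sum_od(o)/\sqrt{1+d(o)}\ge W/\sqrt2$. □

**Lemma 2.** *In the proof of Theorem 2, $\mathbf E[r(o_t^\star)-\bar r_t(o_t^\star)]\le C(\eta_t+P_t)$.*

*Proof.* The arm $o=o_t^\star$ is deterministic. Write $x_m:=1/(\eta_t\sqrt m)$ for $m\ge1$, and let $k=k_o(t)$ and $z=z_o(k)$. By (5),

$$\mathbf E_t[r(o)-\bar r_t(o)]=\eta_tx_kz.$$

The selected arm has at least the score of $o$ and at most its mean. Thus $G_t/\eta_t\ge x_k(w_t-z)^+$. For $z\ge0$, this gives

$$\mathbf E_t[(G_t/\eta_t)^{7/4}]\ge x_k^{7/4}\,{\Pr}_t(w_t\ge z+1)\ge\frac{x_k^{7/4}e^{-(z+2)^2/2}}{\sqrt{2\pi}}\ge c\,x_k^{7/4}ze^{-0.6z^2}.$$

If $e^{0.6z^2}\le x_k^{3/4}$, the right side is at least $c\,x_kz$. Otherwise $x_k^{9/8}<e^{0.9z^2}$, and so

$$x_kz\le g(x_k)\,ze^{0.9z^2},\qquad g(x):=\min\{x,x^{-1/8}\}.$$

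We have $g(x_k)\le2g(x_{2^j})$ when $2^j\le k<2^{j+1}$. In all cases, including $z<0$, it follows that

$$x_kz\le C\,\mathbf E_t[(G_t/\eta_t)^{7/4}]+2\sum_{j\ge0}g(x_{2^j})\,Z_{o,j}\exp(0.9Z_{o,j}^2).$$

The numbers $x_{2^j}$ form a geometric sequence with ratio $2^{-1/2}$, so $\sum_jg(x_{2^j})\le C$. Take expectations, apply (11), and multiply by $\eta_t$. □

**Lemma 3.** *In the proof of Theorem 2, $\sum_{t:\eta_t<1}P_t\le CW$.*

*Proof.* Let $\psi(x):=\min\{x^{15/8},x^3\}$. For $x,y\ge0$,

$$(xy)^{7/4}\le1+y^{27}+\psi(x),\qquad(xy)^{7/4}\le1+\psi(x)(1+y^3).$$

The first inequality is clear for $x\le1$. For $x>1$, its left side is at most $x^{15/8}$ if $y^{14}\le x$, and at most $y^{27}$ otherwise. The second follows from $s^{7/4}\le1+s^3$, applied to $s=xy$ when $x\le1$ and to $s=y$ when $x>1$.

Set $x=\sigma_{t,o_t}/\eta_t$. Since $G_t/\eta_t\le x|w_t|+x|z_{t,o_t}|$,

$$\eta_t(G_t/\eta_t)^{7/4}\le2\eta_t(2+|w_t|^{27})+2\eta_t\psi(x)(2+|z_{t,o_t}|^3).$$

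The first terms have expected sum at most $CW$.

For the second terms, note that $\eta\,\psi(\sigma/\eta)$ is decreasing in $\eta$, and that $\eta(o_t)\le\eta_t<1$. Each pair $(o,k)$ occurs at most once as $(o_t,k_{o_t}(t))$. The expected sum is therefore at most

$$2\sum_{o:\eta(o)<1}\ \sum_{k\ge1}\eta(o)\,\psi\Big(\frac1{\eta(o)\sqrt k}\Big)\,\mathbf E\big[2+|z_o(k)|^3\big]\le C\sum_{o:\eta(o)<1}\frac1{\eta(o)}.$$

Here we used (11) and $\int_0^\infty\psi(y^{-1/2})\,dy=18$. Lemma 1(ii) completes the proof. □

**Lemma 4.** *For any algorithm and adaptive filter, $\mathbf E\sum_t\sigma_{t,o_t}\exp(z_{t,o_t}^2)\le C\,\mathbf E\Phi(\mathbf O)$.*

*Proof.* Let $F_o(k):=\sqrt k\exp(z_o(k)^2)$. Condition on the past and on $o_t=o$. Write $k=k_o(t)$ and $z=z_o(k)$. For an independent standard Gaussian $w$, we have $e^{y^2}=\mathbf E_we^{\sqrt2wy}$. Applying Fact 1 to the new reward gives

$$\mathbf E\,e^{z_o(k+1)^2}\le\mathbf E_w\exp\Big(wz\sqrt{\tfrac{2k}{k+1}}+\tfrac{w^2}{4(k+1)}\Big)=\sqrt{\frac{k+1}{k+1/2}}\,\exp\Big(\frac{kz^2}{k+1/2}\Big).$$

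Hence $\mathbf EF_o(k+1)\le F_o(k)\exp((1-z^2/3)/k)$. The last factor is at most $1-1/(2k)$ if $z^2\ge9$, and it is always at most $1+2/k$. In both cases,

$$\mathbf EF_o(k+1)-F_o(k)\le k^{-1/2}\big(3e^9-\tfrac12e^{z^2}\big).$$

Now take expectations and sum over rounds. The increments telescope for each arm. Their total is at least $-e$ times the number of distinct selected arms, since $F_o(1)\le e$. Both that number and $\sum_t\sigma_{t,o_t}$ are at most $\Phi(\mathbf O)$. Rearranging proves the lemma. □

**Lemma 5.** *The variables in (6) satisfy $\mathbf E\sum_tY_t\le C\,\mathbf E\Gamma(\mathbf O)$.*

*Proof.* Partition $\mathcal O_t$ into cells indexed by integers $i,j\ge0$:

$$\{o\in\mathcal O_t:\ 2^{-i-1}<q_t(o)\le2^{-i},\ \ 2^j\le k_o(t)<2^{j+1}\}.$$

Let $B_t$ be the cell containing $o_t$, and use the notation of (2) for this random sequence. Call a cell *thin* if it has fewer than $2^{i/8}$ arms. Call round $t$ *overloaded* if $\ell_t>16k_{o_t}(t)$.

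**Thin cells:** A thin cell is selected with conditional probability at most $2^{-7i/8}$, and in that case $Y_t\le\sqrt{i+2}\,2^{-j/2}$. Let $a_t$ maximize $q_t(o)^{3/4}\sigma_{t,o}$ over $\mathcal O_t$, with ties broken in a fixed order. For fixed $i$, the sum of $2^{-j/2}$ over nonempty cells is at most a constant times its largest term. Therefore

$$\mathbf E_t\big[Y_t\mathbf 1[B_t\text{ thin}]\big]\le C\sum_{i\ge0}\sqrt{i+2}\,2^{-i/8}\,q_t(a_t)^{3/4}\sigma_{t,a_t}\le C\,q_t(a_t)^{3/4}\sigma_{t,a_t}.$$

Let $m_t:=|\{s\le t:a_s=a_t\}|$. The inequality $x^{3/4}y^{1/4}\le x+y$ gives

$$q_t(a_t)^{3/4}\sigma_{t,a_t}\le q_t(a_t)\,k_{a_t}(t)^{-2/3}m_t^{1/6}+m_t^{-1/2}.$$

The last terms sum to at most $\Phi(\mathbf O)$. In the first terms, we may replace $q_t(a_t)$ by $\mathbf 1[o_t=a_t]$ under expectation. Suppose that $o$ occurs $m$ times among the $a_t$. There are at most $m$ rounds with $o_t=a_t=o$, and their values of $k_o(t)$ are distinct. They contribute at most $m^{1/6}\sum_{k\le m}k^{-2/3}\le3\sqrt m$. Summing over arms gives at most $3\Phi(\mathbf O)$. Thin cells thus contribute at most $C\,\mathbf E\Phi(\mathbf O)$.

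**Overloaded rounds:** Let $\Psi_o(t):=\exp(L_o(t)/8-k_o(t)+1)$. Condition on the past, on $\mathcal O_t$ and on $B_t$. Each arm of $B_t$ is selected with probability at least $1/(2b_t)$. For such an arm,

$$\mathbf E\Psi_o(t+1)\le\Psi_o(t)\,e^{1/(8b_t)}\Big(1-\frac1{4b_t}\Big)\le\Psi_o(t)\Big(1-\frac1{16b_t}\Big).$$

The other potentials do not change. All potentials start at 1, and those of arms that are never selected end at 1 or more. Telescoping gives

$$\mathbf E\sum_t\sum_ou_t(o)\Psi_o(t)\le16\,\mathbf E|\{o_1,\ldots,o_T\}|\le16\,\mathbf E\Phi(\mathbf O).$$

In an overloaded round, Jensen's inequality and $k_o(t)\le2k_{o_t}(t)$ on $B_t$ give

$$\sum_ou_t(o)\Psi_o(t)\ge\exp(\ell_t/8-2k_{o_t}(t))\ge1.$$

Since $Y_t\le1$, these rounds contribute at most $16\,\mathbf E\Phi(\mathbf O)$.

**Remaining rounds:** Here $b_t\ge2^{i/8}$, so $\ln(e/q_t(o_t))\le i+2\le12h_t$. Also $\ell_t\le16k_{o_t}(t)$. Thus $Y_t^2\ell_t\le192h_t$, and $Y_t\le14\sqrt{h_t/(h_t+\ell_t)}$. By (2), these rounds contribute at most $14\,\Gamma(\mathbf O)$. Adding the three bounds and using $\Phi\le\Gamma$ proves the lemma. □

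**Lemma 6.** *There are numbers $p_o\in(0,1]$ satisfying (7).*

*Proof.* Over all choices of $p_o\in(0,1]$, minimize

$$\sum_t\delta_t\min\Big\{1,\sum_{o\in H_t}p_o\Big\}+\frac1J\sum_ov_o\ln\frac1{p_o}.$$

A minimizer exists because every $v_o$ is positive. The choice $p_o=1/(8A)$ shows that the minimum is at most $V/4$.

By Lemma 1(i), $f_t$ is supported on $H_t$. At the minimizer, therefore,

$$\sum_{o:p_o=1}v_o=\sum_t\delta_t\sum_{o\in H_t:\,p_o=1}f_t(o)\le\sum_t\delta_t\min\Big\{1,\sum_{o\in H_t}p_o\Big\}\le\frac V4.$$

If $p_o<1$, the right derivative of the objective in $p_o$ is nonnegative. This derivative equals $\sum_{t\in\mathcal T:\,o\in H_t}\delta_t-v_o/(Jp_o)$, which gives the second part of (7). □

**Lemma 7.** *In the proof of Theorem 5, $\sum_{t\text{ not useful}}\epsilon_t\le(K+192)W$.*

*Proof.* Rounds with $\epsilon_t<K\eta_t$ contribute at most $KW$. In any other round that is not useful, more than half of $B_t$ is not flexible. By Markov's inequality, at least three quarters of $B_t$ satisfy $1+L_o(t)\le4(1+\ell_t)$. At least a quarter of $B_t$ has both properties. For such an arm, (8) and $h_t\le16b_t^{1/16}$ give

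$$\epsilon_t^2(1+L_o(t))\le4h_t\le64\,(\epsilon_t/\eta(o))^{1/2}.$$

Equivalently, $\epsilon_t\le16\,\eta(o)^{-1/3}(1+L_o(t))^{-2/3}$. Averaging over $B_t$ gives

$$\epsilon_t\le64\sum_ou_t(o)\,\eta(o)^{-1/3}(1+L_o(t))^{-2/3}.$$

Put $L_o:=L_o(T+1)$. Since $1+L_o(t)\ge L_o(t+1)$, comparison with an integral yields

$$\sum_tu_t(o)(1+L_o(t))^{-2/3}\le\min\{L_o,3L_o^{1/3}\}.$$

After multiplication by $\eta(o)^{-1/3}$, this is at most $\eta(o)L_o$ if $\eta(o)=1$. Otherwise it is at most $\eta(o)L_o+2/\eta(o)$, by the arithmetic–geometric mean inequality. Finally, $\sum_o\eta(o)L_o\le W$. With Lemma 1(ii), these rounds contribute at most $192W$. □

**Lemma 8.** *In the proof of Theorem 5, $\mathbf E\sum_{t\text{ open}}\epsilon_t\ge U/2-W$.*

*Proof.* We bound the fraction of $B_t$ that fails each test in useful rounds.

**Tests (T1) and (T2):** The expected posterior equals the prior. By (10) and Markov's inequality, an arm fails (T1) with probability at most $4/K$. It fails (T2) with probability at most $8\eta(o)/(K\epsilon_t)\le8/K$.

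**Test (T3):** For each value of $\epsilon$, apply (T4) at the last open round $s<t$ with $\epsilon_s=\epsilon$ in which $o$ was selected, if there is one. Summing over $\epsilon$ shows that $o$ is selected in at most $KL_o(t)$ open rounds before $t$. In a round $s$ that is not open, it is selected with conditional probability $u_s(o)$, regardless of $\theta$. Writing $\mathbf E_0$ for expectation given $\theta_o=0$, we get

$$\mathbf E_0[k_o(t)-1]\le(K+1)L_o(t).$$

The divergence of Bernoulli$(\frac12)$ from Bernoulli$(\frac12+y)$ is $-\frac12\ln(1-4y^2)\le4y^2$ for $0\le y\le1/4$. Summing conditional expectations over the selections of $o$ gives

$$\mathbf E_0\ln(1/\Lambda_{t,o})\le8\epsilon_t^2L_o(t)/K.$$

Also $\mathbf E_0\Lambda_{t,o}=1$. The variable $\Lambda_{t,o}-1-\ln\Lambda_{t,o}$ is nonnegative. When (T3) fails, it is at least $\frac14\ln b_t-1\ge h_t/8$, because $b_t\ge K^8$. Markov's inequality and (10) bound the failure probability by

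$$\frac2K+\frac{64\,\epsilon_t^2L_o(t)}{Kh_t}.$$

By (8), the average of this bound over $B_t$ is at most $66/K$.

**Test (T4):** Let $M_{o,\epsilon}$ be the total number of open rounds with $\epsilon_t=\epsilon$ and $o_t=o$. Consider the useful rounds with $\epsilon_t=\epsilon$ in which $o\in B_t$ fails (T4). If $t'$ is the last of them, their values $u_t(o)$ sum to at most $Q_o(t')\le(M_{o,\epsilon}+1)/K$.

Only arms with $\eta(o)<1$ appear in useful rounds, and Lemma 1(ii) shows that there are at most $W$ of them. Moreover, $\sum_{o,\epsilon}\epsilon M_{o,\epsilon}\le U$ and $\sum_\epsilon\epsilon\le2$. Hence

$$\sum_{t\text{ useful}}\epsilon_t\sum_ou_t(o)\,\mathbf 1[o\text{ fails (T4) in round }t]\le(U+2W)/K.$$

**Combining the tests:** If a useful round is not open, at least a quarter of $B_t$ fails some test. Therefore

$$\mathbf E\sum_{t\text{ useful, not open}}\epsilon_t\le\frac4K(78U+U+2W)\le\frac U2+W.$$

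Subtracting from $U$ proves the lemma. □
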